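\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{\Large Switching Lines and Large Time Results for the Discrete Bomber Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the Bomber Problem of Klinger and Brown (1968), an aircraft carrying $x$ missiles must survive for time $t$ against enemies arriving at unit Poisson rate. It survives an encounter with probability $a(i)$ if it fires $i$ missiles. For every strictly increasing, strictly log-concave $a$, including the original $a(i)=1-vq^i$, and every fixed $k\ge1$, we show that the time at which the optimal salvo switches between $k$ and $k+1$ is $x/s_k+c_k(x)+o(1)$ as $x\to\infty$. Here $s_k=e\,[ka(k)]^{k+1}/[(k+1)a(k+1)]^k$ and $c_k$ is periodic. The deterministic approximation to the problem only confines $s_k$ to an interval; its value is selected by a balance between two large deviations. The same method finds the switching lines of the Invincible Fighter with strictly concave kill probabilities. It also proves Hodge's conjecture that the step widths of the optimal threshold in yield management converge, for any finite number of fare classes with constant arrival rates.}

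\section{INTRODUCTION}

Klinger and Brown (1968) considered an aircraft, the bomber, which holds an integer number $x$ of missiles and is at time $t$ from its destination. Enemies appear according to a Poisson process of rate $1$. By firing $i$ missiles the bomber survives an encounter with probability
\begin{equation}\label{geo}
a(i)=1-vq^i,\qquad 0<q<1,\quad 0<v\le1 .
\end{equation}
Let $P(x,t)$ be the maximal probability of reaching the destination, and let $K(x,t)$ be the smallest optimal number of missiles to fire at an enemy met in state $(x,t)$.

Most work on the problem concerns three monotonicity properties:
\begin{enumerate}
\item[A:] $K(x,t)$ is nonincreasing in $t$;
\item[B:] $K(x,t)$ is nondecreasing in $x$;
\item[C:] $x-K(x,t)$ is nondecreasing in $x$.
\end{enumerate}
Samuel (1970) proved [A] and [C], and Bartroff, Goldstein, Rinott, and Samuel-Cahn (2010) did the same for continuous ammunition. Property [B] was studied by Simons and Yao (1990). In discrete time it can fail, as Weber (2013) showed for general concave $a$ and Kamihigashi (2017) for geometric $a$.

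Much less is known about the values that $K$ takes. Bartroff, Goldstein, and Samuel-Cahn (2010) proposed estimating $K$ directly. For continuous ammunition they located the region where $K(x,t)=x$, a result completed by Bartroff (2011). For both kinds of ammunition they found the limit of $K(x,t)/x$ as $t\to0$ with $x$ of order $|\log t|$. We pursue their program in the original model on long missions, where $x$ and $t$ are both large and of the same order.

In this regime the indivisibility of missiles creates a difficulty. For each $k$ there is an interval of ratios $x/t$ on which the deterministic approximation calls for a mixture of salvos of sizes $k$ and $k+1$, without saying which to fire now. Throughout that interval the values of the two salvos agree up to an exponentially small relative error. The optimal decision is the sign of that error, and no expansion of the value in powers of $1/t$ can detect it.

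We determine this sign. Theorem~\ref{bomber} shows that, for each fixed $k$, the switch takes place along the line $x=s_kt$, where
\begin{equation}\label{sk}
s_k=e\,\frac{[k\,a(k)]^{k+1}}{[(k+1)\,a(k+1)]^{k}} .
\end{equation}
There is no logarithmic correction, and the deviation from the line is asymptotically periodic in $x$. The result holds for all $q$ and $v$ in (\ref{geo}), and indeed for all strictly increasing, strictly log-concave $a$. Its proof does not assume [B].

The same difficulty is familiar in revenue management. Linear thresholds are known to have bounded regret there (Arlotto and Gurvich, 2019; Banerjee, Erera, and Toriello, 2024), but this does not identify the optimal threshold. As Banerjee et al.\ report, Hodge conjectured in 2008 that, with two classes of customers, the step widths of the optimal threshold converge to a positive constant. Theorem~\ref{yield} proves this for any finite number of classes with constant arrival rates, and evaluates the constant.

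Section~\ref{sec:front} proves a general theorem on the boundary between two Poisson flows that annihilate each other. We borrow two ideas from the theory of reaction-diffusion equations: comparison with a process killed on a moving line (Bramson, 1983; Hamel, Nolen, Roquejoffre, and Ryzhik, 2013), and the sliding method (Berestycki and Nirenberg, 1991). Section~\ref{sec:bomber} treats the bomber, and Section~\ref{sec:add} treats the Invincible Fighter and yield management. Section~\ref{sec:disc} explains what the results say about [B], which we do not settle.

\section{THE BOUNDARY BETWEEN TWO POISSON FLOWS}\label{sec:front}

A dot denotes a time derivative, differential relations hold for almost every $t$, and the time argument is often omitted. The letters $c$ and $C$ denote positive constants that may change from line to line, and $N$ is a Poisson process of rate $1$.

Fix integers $1\le m_+\le m_-$ and rates $0<\alpha_+\le\alpha_-$ such that the speeds $w_\pm=m_\pm\alpha_\pm$ satisfy $w_+<w_-$. For $s>0$ define
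\begin{gather*}
A_\pm g(x)=\alpha_\pm[g(x-m_\pm)-g(x)],\\
I_\pm(r,s)=\frac{r\log(s/w_\pm)-s+w_\pm}{m_\pm},\qquad I_\pm(s)=I_\pm(s,s),\\
E^s_\pm(x,t)=(w_\pm/s)^{x/m_\pm}e^{(s-w_\pm)t/m_\pm}=e^{-tI_\pm(x/t,s)} .
\end{gather*}
Then $\dot E^s_\pm=A_\pm E^s_\pm$. The rate function $I_\pm$ is strictly convex with minimum $0$ at $w_\pm$, and $I_\pm(\cdot,s)$ is its tangent at $s$. The difference $I_+-I_-$ is convex, nonpositive at $0$, negative at $w_+$ and positive at $w_-$. Hence there is a number $\sigma\in(w_+,w_-)$ with
\begin{equation}\label{sigma}
I_+<I_-\ \text{ on }(0,\sigma),\qquad I_+(\sigma)=I_-(\sigma),\qquad I_+>I_-\ \text{ on }(\sigma,\infty).
\end{equation}

Let $f(x,t)$, for $x\in\mathbb Z$ and $t\ge0$, be continuously differentiable in $t$, with $f$ and $\dot f$ bounded. Put
$$f_\pm=\max\{\pm f,0\},\qquad M_+(x)=\sup_{z\ge x}f_+(z),\qquad M_-(x)=\sup_{z\le x}f_-(z).$$
We impose five conditions.
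\begin{enumerate}
\item[(i)] $f(x,t)\ge0$ for $x\le0$. For each $x\ge1$ there is $\theta(x)\in(0,\infty)$ such that $f(x,t)$ has the sign of $t-\theta(x)$.
\item[(ii)] Where $f(x)>0$, $\ \dot f(x)\le\alpha_+[\max_{x-m_+\le z\le x}f_+(z)-f(x)]$.\\
Where $f(x)<0$, $\ -\dot f(x)\le\alpha_-[M_-(x-m_-)+f(x)]$.
\item[(iii)] For some function $D(x,t)\ge0$ that is Lipschitz in $t$, the truncations $\Psi_\pm=\min\{\pm f,D\}$ satisfy
$\dot\Psi_\pm(x)\ge A_\pm\Psi_\pm(x)-CM_\mp(x-m_+)$.
\item[(iv)] There are $0<r_+\le w_+$ and $r_-\ge w_-$ such that $\Psi_\pm(x,t)\ge e^{-tI_\pm(r_\pm)-o(t)}$ as $t\to\infty$ with $x-r_\pm t$ bounded.
\item[(v)] For each compact $J\subset(w_+,w_-)$, if $t$ is large and $x/t\in J$, then
\begin{equation}\label{eq}
\dot f=A_+f_+-A_-f_- .
\end{equation}
\end{enumerate}

\begin{theorem}\label{front}
Assume (i)--(v), and let $\ell$ be the least common multiple of $m_+$ and $m_-$. There is an $\ell$-periodic function $c^*$ such that
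$$\theta(x)=x/\sigma+c^*(x)+o(1)\qquad\text{as }x\to\infty .$$
\end{theorem}

Equation (\ref{eq}) describes positive mass moving at speed $w_+$ behind negative mass moving at the greater speed $w_-$. The two cancel when they meet. Only their exponentially small tails come into contact, and by (\ref{sigma}) these tails have the same exponential order on the ray $x=\sigma t$. Cancellation reduces each tail by a further factor $t^{-3/2}$. Since this factor is the same on both sides, no logarithmic term appears. Note that $f$ is not required to be monotone in $x$.

\subsection{Proof of Theorem \ref{front}}

\noindent\textit{Step 1: Preliminaries.}
For a sign $\ep$, the $\ep$-walk from $(x,t)$ runs backward in time and jumps by $-m_\ep$ at rate $\alpha_\ep$. Let $g$ be bounded and Lipschitz in $t$. By Dynkin's formula, $g(x,t)$ equals the expected value of $g$ where the walk is stopped, plus the expected integral of $\dot g-A_\ep g$ along its path.

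Condition (ii) gives $\dot f_\pm(x)\le\alpha_\pm[M_\pm(x-m_\pm)-f_\pm(x)]$. Integrating, taking suprema, and using the monotonicity of $M_\pm$ in $x$, we obtain
\begin{equation}\label{sub}
\dot M_\pm\le A_\pm M_\pm .
\end{equation}
At time $0$, $M_+$ vanishes for $x\ge1$ and $M_-$ vanishes for $x\le0$. Therefore
\begin{equation}\label{tail}
M_+\le CE^s_+\quad(s\ge w_+),\qquad M_-\le CE^s_-\quad(0<s\le w_-).
\end{equation}
In particular, $M_+$ and $M_-$ are $O(e^{-ct})$ when $x/t$ lies in a compact subset of $(w_+,w_-)$. Each half of (\ref{tail}) uses only the corresponding half of (ii) and the signs of $f$ at time $0$. We may thus use it later when checking the other conditions.

We also need the walk killed on a line. For $y,z\ge0$ let
$$p^\pm_t(y,z)=\Pr\{y\pm(N_u-u)>0\text{ for }0<u<t,\ \ y\pm(N_t-t)=z\}.$$
Let $d(x,t)=\ep(x_1+st-x)$ for some real $x_1$ and $s>0$, and write $m=m_\ep$. The $\ep$-walk from $(x,t)$ reaches $(z,t')$ without leaving $\{d>0\}$ with probability
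\begin{equation}\label{kernel}
\frac{E^s_\ep(x,t)}{E^s_\ep(z,t')}\;p^\ep_{s(t-t')/m}\Big(\frac{d(x,t)}m,\frac{d(z,t')}m\Big).
\end{equation}
Indeed, the first factor is the likelihood ratio for changing the jump rate from $s/m$ to $\alpha_\ep$. The second factor is estimated in Lemma~\ref{ballot} below.

\medskip
\noindent\textit{Step 2: The boundary stays near a line.}
Call $r>0$ an \textit{$\ep$-seed} if, for some real $x^*$,
$$\Psi_\ep(x,t)\ge e^{-tI_\ep(r)-o(t)}$$
as $t\to\infty$ with $\ep(x^*+rt-x)$ nonnegative and bounded. By (iv), $r_\ep$ is an $\ep$-seed. Lemma~\ref{line} below shows that if $r$ is an $\ep$-seed and
\begin{equation}\label{step}
\ep(\sigma-s)\ge0,\qquad I_\ep(r)<I_{-\ep}(r,s),
\end{equation}
then $s$ is one too.

By (\ref{sigma}), $I_{-\ep}-I_\ep$ has a positive minimum on the closed interval between $r_\ep$ and $w_\ep$. Thus (\ref{step}) holds for all sufficiently close $r,s$ in this interval, and finitely many applications of the lemma show that $w_\ep$ is an $\ep$-seed. Moreover
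$$I_\ep(w_\ep)=0<I_{-\ep}(\sigma)\le I_{-\ep}(w_\ep,\sigma),$$
so the lemma applies once more, with $r=w_\ep$ and $s=\sigma$.

Write $y=\sigma t-x$ and $E_\pm=E^\sigma_\pm$. The conclusions of the lemma for the two signs give a constant $C_0$ such that, for large $t$,
\begin{equation}\label{trap}
f_\pm=0\ \text{ if }\pm y\le-C_0,\qquad f_\pm\le C(1+|y|)\,t^{-3/2}E_\pm .
\end{equation}
They also give, with $c$ independent of $R$,
\begin{equation}\label{low}
f_\pm\ge c\,|y|\,t^{-3/2}E_\pm\qquad\text{for }C_0\le\pm y\le R\text{ and }t\ge t(R).
\end{equation}
By (\ref{sigma}), $E_+$ and $E_-$ are comparable when $y$ is bounded.

\medskip
\noindent\textit{Step 3: Behavior away from the boundary.}
Put $y_\pm=\max\{\pm y,0\}$. We claim that there are positive $m_\pm$-periodic functions $B_\pm$ and a constant $C_1$ such that, for every $R$,
\begin{equation}\label{far}
\limsup_{t\to\infty}\ \max_{|y|\le R}\ \Big|\frac{t^{3/2}f_\pm(x,t)}{E_\pm(x,t)}-B_\pm(x)\,y_\pm\Big|\le C_1 .
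\end{equation}
Fix $\ep$ and write $m=m_\ep$ and $d=\ep y-C_0-m_-$. Let $\chi(u)=\min\{\max\{u,0\},1\}$. For a large $t_2$ set
$$g=\ep\,\chi(t-t_2)\chi(d)f,\qquad S=(\dot g-A_\ep g)/E_\ep .$$
We first check that
\begin{equation}\label{source}
|S|\le Ct^{-3/2}e^{-cd}\qquad\text{for }d>0,\ t\ge t_2 .
\end{equation}
For $t\le t_2+1$ this holds because $E_\ep$ grows exponentially in $d$. For $d\le m+1$ it follows from (\ref{eq}) and (\ref{trap}). For the remaining points, choose $r\in(w_+,w_-)$ so close to $w_\ep$ that $I_\ep(r,\sigma)<0$. This is possible since $I_\ep(w_\ep,\sigma)<I_\ep(w_\ep)=0$. If $x/t$ lies between $r$ and $\sigma$, then $S=0$ by (v) and the first part of (\ref{trap}). If $x/t$ lies beyond $r$, then $1/E_\ep\le Ce^{-c(t+d)}$, while $f$ and $\dot f$ are bounded. This proves (\ref{source}).

Since $g$ vanishes for $d\le0$ and for $t=t_2$, formula (\ref{kernel}) yields, for $d>0$,
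$$\frac{g(x,t)}{E_\ep(x,t)}=\int_{t_2}^t\sum_z p^\ep_{\sigma(t-t')/m}\Big(\frac{d(x,t)}m,\frac{d(z,t')}m\Big)S(z,t')\,dt',$$
where the sum is over $z\equiv x\pmod m$ with $d(z,t')>0$. Multiply by $t^{3/2}$ and let $t\to\infty$ with $d(x,t)$ bounded.

By (\ref{source}) and (\ref{green}), the part $t'\ge t/2$ is bounded by a constant independent of $d(x,t)$. By (\ref{up}), (\ref{lim}) and dominated convergence, the part $t'\le t/2$ equals
$$\kappa\Big(\frac m\sigma\Big)^{3/2}V_\ep\Big(\frac{d(x,t)}m\Big)\int_{t_2}^\infty\sum_zV_{-\ep}\Big(\frac{d(z,t')}m\Big)S(z,t')\,dt'+o(1).$$
The integral depends only on $x$ modulo $m$, and $V_\ep(d/m)=|y|/m+O(1)$. This proves (\ref{far}) where $d\ge1$, and (\ref{trap}) covers $d<1$. Finally, (\ref{low}) with $|y|$ large shows that $B_\pm>0$.

\medskip
\noindent\textit{Step 4: The limiting profile is unique.}
Let $\mathcal S$ be the set of solutions $\Phi$ of (\ref{eq}) on $\mathbb Z\times\mathbb R$ such that
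\begin{equation}\label{class}
\Phi_\pm=0\ \text{ if }\pm y\le-C_0,\qquad |\Phi_\pm/E_\pm-B_\pm(x)y_\pm|\le C_1\ \text{ everywhere}.
\end{equation}
These bounds and the equation make $\mathcal S$ compact under locally uniform convergence. Define
$$(\mathcal T\Phi)(x,t)=e^{\ell I_+(\sigma)/\sigma}\,\Phi(x+\ell,\,t+\ell/\sigma).$$
By (\ref{sigma}), $\mathcal T$ fixes both $E_+$ and $E_-$, so it maps $\mathcal S$ onto itself. By (v), (\ref{trap}) and (\ref{far}), the sequence $f^{(n)}=(n\ell/\sigma)^{3/2}\mathcal T^nf$ is precompact and all its limit points lie in $\mathcal S$.

Write $\Phi^h(x,t)=\Phi(x,t+h)$. We claim that
\begin{equation}\label{slide}
\Phi^h>\Theta\ \text{ everywhere, for all }\Phi,\Theta\in\mathcal S\text{ and }h>0 .
\end{equation}
Advancing time by $h$ adds $\sigma h$ to $y$ and multiplies $E_\pm$ by $e^{\gamma_\pm h}$, where $\gamma_\pm=(\sigma-w_\pm)/m_\pm$. Note that $\gamma_+>0>\gamma_-$. Given $h_0>0$, (\ref{class}) therefore provides $Y(h_0)$ such that, for all $h\ge h_0$,
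\begin{align*}
\Phi^h&\ge e^{\gamma_+h_0}(B_+y-C_1)E_+>(B_+y+C_1)E_+\ge\Theta&&\text{if }y\ge Y(h_0),\\
\Phi^h&\ge-e^{\gamma_-h_0}(B_-|y|+C_1)E_->-(B_-|y|-C_1)E_-\ge\Theta&&\text{if }y\le-Y(h_0).
\end{align*}
On $|y|\le Y(1)$ we have $\Theta\le CE_+$, whereas $\Phi^h\ge e^{\gamma_+h}E_+$ for large $h$. Thus (\ref{slide}) holds for all large $h$.

Suppose that (\ref{slide}) fails for some $h>0$, and let $h^*$ be the supremum of such $h$. For $h\ge h^*/2$, failure can occur only where $|y|\le Y(h^*/2)$. Applying a power of $\mathcal T$, we may also assume that it occurs with $0\le x<\ell$. By compactness there are $\Phi,\Theta\in\mathcal S$ for which $\Delta=\Phi^{h^*}-\Theta$ is nonpositive at some point $(x,t)$. Letting $h\downarrow h^*$ shows that $\Delta\ge0$ everywhere, so $\Delta(x,t)=0$.

The right side of (\ref{eq}) at $x$ is nondecreasing in the values at the other sites, and $\alpha_-$-Lipschitz in the value at $x$. Hence $\dot\Delta\ge-\alpha_-\Delta$, which forces $\Delta(x,t')=0$ for all $t'\le t$. But $y\to-\infty$ as $t'\to-\infty$, and there we have shown that $\Delta>0$. This contradiction proves (\ref{slide}).

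Letting $h\downarrow0$ in (\ref{slide}) shows that $\mathcal S$ has a single element $\Phi$, so $f^{(n)}\to\Phi$. Taking $\Theta=\Phi$ shows that $\Phi(x,\cdot)$ is strictly increasing. By (\ref{class}) it changes sign, say at $\theta^*(x)$. It follows that $\theta(x+n\ell)-n\ell/\sigma\to\theta^*(x)$ for $0\le x<\ell$. This proves the theorem, subject to the next two lemmas. \qed

\begin{lemma}\label{ballot}
For all $y,z>0$ and $t\ge0$,
\begin{equation}\label{up}
p_t^\pm(y,z)\le C(1+y)(1+z)(1+t)^{-3/2},
\end{equation}
and for every $\beta>0$,
\begin{equation}\label{green}
\sup_{y>0}\int_0^\infty\sum_{z>0}p_t^\pm(y,z)e^{-\beta z}\,dt<\infty .
\end{equation}
There are $\kappa>0$ and functions $V_\pm$ with $y\le V_\pm(y)\le y+1$ such that
\begin{equation}\label{lim}
t^{3/2}p^\pm_t(y,z)=\kappa V_\pm(y)V_\mp(z)+o(1)\qquad\text{as }t\to\infty,
\end{equation}
uniformly over bounded $y,z>0$ for which $t\pm(z-y)$ is an integer.
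\end{lemma}

\noindent\textit{Proof.} Estimates of this kind are classical, and we derive these from two known facts.

The first is that a random walk with mean zero and finite positive variance stays above $-y$ for $n$ steps with probability at most $C(1+y)/\sqrt n$ (Kozlov, 1976). Apply this to the first third of the path and to the time reversal of the last third. Given those two pieces, the middle increment must take one prescribed value, which has probability at most $C/\sqrt t$. This gives (\ref{up}). By (\ref{up}) and the strong Markov property, the expected time spent in $(0,j]$ before killing is at most $Cj^3$ for $j\ge1$, from any starting point. This gives (\ref{green}).

The second fact is the ballot identity $p_t^+(y,0)=(y/t)\Pr\{N_t=t-y\}$ (Tak\'acs, 1967). With Stirling's formula it gives $t^{3/2}p^+_t(y,0)=y/\sqrt{2\pi}+o(1)$ when $y$ is bounded and $t-y$ is an integer. By the Markov property,
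\begin{equation}\label{tri}
p^+_{t+z}(y,0)=\sum_{0\le j<z}p_t^+(y,z-j)\,p^+_z(z-j,0).
\end{equation}
Time reversal gives $p_t^-(y,z)=p_t^+(z,y)$, so it suffices to prove (\ref{lim}) for $p^+$.

Let $V_+(y)=y$. Let $Z_u=y-(N_u-u)$, let $\tau$ be the first positive time at which $Z\le0$, and put $V_-(y)=y-\mathbb EZ_\tau$. Then $y\le V_-(y)\le y+1$ and $V_-(0)>0$. Optional stopping and the Markov property give $V_-(y)=\mathbb E[V_-(Z_u);\tau>u]$. For $y=0$ and $u=z$ this reads
\begin{equation}\label{harm}
V_-(0)=\sum_{0\le j<z}V_-(z-j)\,p_z^+(z-j,0).
\end{equation}
Take $\kappa=1/(\sqrt{2\pi}\,V_-(0))$, and subtract $\kappa y$ times (\ref{harm}) from $t^{3/2}$ times (\ref{tri}). The left side tends to zero. On the right, the term $j=0$ has coefficient $p^+_z(z,0)=e^{-z}$. Induction on $\lceil z\rceil$ now proves (\ref{lim}). \qed

\begin{lemma}\label{line}
Assume (i)--(iii). Let $r$ be an $\ep$-seed and let $s>0$ satisfy (\ref{step}). There is a real $x_1$ such that, with $d=\ep(x_1+st-x)$ and for all large $t$,
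$$M_{-\ep}=0\ \text{ if }d\ge0,\qquad M_{-\ep}\le C(1+|d|)\,t^{-3/2}E^s_{-\ep}.$$
Moreover $\Psi_\ep\ge c\,d\,t^{-3/2}E^s_\ep$ for $2m_\ep\le d\le R$ and $t\ge t(R)$, with $c$ independent of $R$. In particular, $s$ is an $\ep$-seed.
\end{lemma}

\noindent\textit{Proof.} Write $m=m_\ep$, $\Psi=\Psi_\ep$ and $M=M_{-\ep}$. Choose $s'$ strictly between $s$ and $w_{-\ep}$, and so close to $s$ that $I_\ep(r)<I_{-\ep}(r,s')$. Let $R_0\ge6m$ be a large constant. For a large time $t_0$ put
\begin{gather*}
x_0=x^*+rt_0-\ep R_0,\qquad d=\ep[x_0+s(t-t_0)-x],\\
\eta=\min_{|d|\le R_0}\Psi(x,t_0),\qquad \eta'=E^{s'}_{-\ep}(x_0,t_0),\\
\rho(t)=(1+t-t_0)^{-3/2}e^{-(t-t_0)I_\ep(s)} .
\end{gather*}
By the choice of $s'$, $\eta'/\eta\to0$ as $t_0\to\infty$. Until $t_0$ is fixed, no constant will depend on it.

Since $r$ is a seed, $\ep f(x,(x-x^*)/r)>0$ for all large $x$. By (i), for large $t_0$ we therefore have $\ep f\ge0$ on $\{d\ge0\}$ at time $t_0$. Let $t_1$ be the supremum of the times up to which this remains true. For finite $t\in[t_0,t_1]$ we then have $M=0$ and $\Psi\ge0$ on $\{d\ge0\}$. We derive three estimates for such $t$.

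First, by (\ref{tail}) with slope $s'$, at time $t_0$ and for $d<0$,
$$M/E^s_{-\ep}\le C\eta'e^{-c|d|}/E^s_{-\ep}(x_0,t_0).$$
Run the $(-\ep)$-walk until it leaves $\{d<0\}$ or reaches time $t_0$. From (\ref{sub}), (\ref{kernel}) and (\ref{up}),
\begin{equation}\label{opp}
M(x,t)\le\frac{C\eta'(1+|d|)}{(1+t-t_0)^{3/2}}\,\frac{E^s_{-\ep}(x,t)}{E^s_{-\ep}(x_0,t_0)}\le C\eta'\rho(t)e^{C|d|}.
\end{equation}
The last step uses $I_{-\ep}(s)\ge I_\ep(s)$, which follows from (\ref{sigma}) and (\ref{step}).

Second, the error term in (iii) vanishes on $\{d>m\}$. When the $\ep$-walk leaves this set it still has $d\ge0$, so $\Psi\ge0$ there. Hence $\Psi(x,t)$ is at least $\eta$ times the probability that the walk stays in $\{d>m\}$ and ends at time $t_0$ with $d\le R_0$. Keeping only the endpoint with $2m\le d<3m$, we find from (\ref{kernel}) and (\ref{lim}) that
\begin{equation}\label{own}
\Psi(x,t)\ge\frac{c\,\eta\,d}{(1+t-t_0)^{3/2}}\,\frac{E^s_\ep(x,t)}{E^s_\ep(x_0,t_0)}
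\end{equation}
for $2m\le d\le R$, once $t-t_0$ exceeds a constant depending on $R$. If $2m\le d\le3m$ and $t-t_0$ is bounded, the probability in question is bounded below, provided $R_0$ was chosen large enough. Thus $\Psi\ge c\eta\rho(t)$ on $2m\le d\le3m$ for all $t$ under consideration.

Third, start from a point with $|d|\le2m$ and run the $\ep$-walk, without killing, for time $h=\min\{4m/s,\,t-t_0\}$. If $h=4m/s$, a suitable bounded number of jumps brings it to $2m\le d\le3m$. Otherwise, with no jumps it ends at time $t_0$ with $|d|\le R_0$. In either case it ends, with probability at least $c$, at a point where $\Psi\ge c\eta\rho(t)$. At all other endpoints we use $\Psi\ge-M$. The number of jumps has all exponential moments, so (iii) and (\ref{opp}) give
$$\Psi(x,t)\ge(c\eta-C\eta')\rho(t)\qquad\text{for }|d|\le2m .$$
Now fix $t_0$ so large that the right side is positive.

Suppose that $t_1<\infty$. Consider the block of sites with $|d|\le2m$ at time $t_1$. By continuity, $\ep f$ stays positive on this block for a short time after $t_1$. If $\ep=+$, the sites to its left remain nonnegative by (i). If $\ep=-$, the sites to its right remain nonpositive, by induction on $x$. Indeed, when $f_+$ vanishes at the preceding $m_+$ sites, (ii) gives $\dot f(x)\le0$ wherever $f(x)>0$. Either conclusion contradicts the definition of $t_1$. So $t_1=\infty$, and (\ref{opp}) and (\ref{own}) prove the lemma. \qed

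\section{THE SWITCHING LINES OF THE BOMBER}\label{sec:bomber}

Let $a:\{0,1,\dots\}\to[0,1]$ be strictly increasing and strictly log-concave. That is, the ratios $b_k=a(k+1)/a(k)$ satisfy
\begin{equation}\label{lc}
\infty\ge b_0>b_1>b_2>\dots>1 .
\end{equation}
This includes (\ref{geo}). For $k\ge1$ put $\lambda_k=a(k)b_k^{-k}=a(k+1)b_k^{-k-1}$, an increasing sequence, and define the switching time
$$T_k(x)=\inf\{t\ge0:K(x,t)\le k\}.$$
By [A], which is reproved below, $K(x,t)>k$ exactly when $t<T_k(x)$.

\begin{theorem}\label{bomber}
Assume (\ref{lc}), fix $k\ge1$, and let $s_k$ be given by (\ref{sk}). Then $k\lambda_k<s_k<(k+1)\lambda_k$, and there is a $k(k+1)$-periodic function $c_k$ such that
\begin{equation}\label{main}
T_k(x)=x/s_k+c_k(x)+o(1)\qquad\text{as }x\to\infty .
\end{equation}
Furthermore, there is $\Gamma_k>0$ such that
\begin{equation}\label{value}
P(x,t)=\Gamma_k\,b_k^x\,e^{-(1-\lambda_k)t}\,[1+O(e^{-ct})]
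\end{equation}
as $t\to\infty$ with $x/t$ in a compact subset of $(k\lambda_k,(k+1)\lambda_k)$.
\end{theorem}

Before the proof we comment on the result. The slopes $s_k$ increase to infinity. With $s_0=0$, the theorem gives constants $C_k$ such that
$$K(x,t)=k\qquad\text{whenever}\qquad s_{k-1}t+C_k\le x\le s_kt-C_k .$$
For example, when $v=1$ and $q=1/2$ the first three slopes are $e/6\approx0.453$, $24e/49\approx1.331$, and approximately $2.447$.

The limiting rule has a simple description: fire the number $k$ that maximizes
$$\big(e\,k\,a(k)\,t/x\big)^{1/k}.$$
To exponential order, this maximizes the probability that exactly $x/k$ enemies appear and that the bomber survives them all by firing $k$ missiles at each. The value (\ref{value}) shows no trace of $s_k$. It makes $a(k)P(x-k,t)$ and $a(k+1)P(x-k-1,t)$ asymptotically equal on the whole interval $(k\lambda_k,(k+1)\lambda_k)$.

\subsection{Proof of Theorem \ref{bomber}}

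The function $Q=e^tP$ satisfies the dynamic programming equation
\begin{equation}\label{dp}
\dot Q(x)=\max_{0\le i\le x}a(i)Q(x-i),\qquad Q(x,0)=1 .
\end{equation}
Let $W(x,t)=b_k^{-x}e^{-t}Q(x,t/\lambda_k)$ for $x\ge0$, and $W=0$ for $x<0$. With $\omega_i=a(i)b_k^{-i}/\lambda_k$, equation (\ref{dp}) becomes
$$\dot W(x)+W(x)=G(x):=\max_{i\ge0}\omega_iW(x-i).$$
Here $\omega_k=\omega_{k+1}=1$. By (\ref{lc}) there is $\delta>0$ with
\begin{equation}\label{omega}
\omega_{i+1}\ge(1+\delta)\omega_i\quad(i<k),\qquad \omega_{i-1}\ge(1+\delta)\omega_i\quad(i>k+1).
\end{equation}
In particular $0\le W\le1$, and $i\omega_i$ is bounded. We apply Theorem~\ref{front} with
$$f(x)=W(x)-W(x-1),\qquad m_+=k,\quad m_-=k+1,\quad\alpha_\pm=1 .$$
Solving $I_+(\sigma)=I_-(\sigma)$ gives
\begin{equation}\label{sig}
\sigma=e\,k^{k+1}/(k+1)^k,\qquad\text{so that}\qquad\lambda_k\sigma=s_k .
\end{equation}
Note that $\dot f(x)+f(x)=G(x)-G(x-1)$. Below, $i$ denotes a maximizer in $G(x)$ and $j$ a maximizer in $G(x-1)$.

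\medskip
\noindent\textit{Condition (i).} This follows from Lemma~\ref{ratio} below.

\medskip
\noindent\textit{Condition (ii).} If $i\le k$, then $G(x)-G(x-1)\le\omega_if(x-i)$. If $i>k$, then $G(x-1)\ge\omega_{i-1}W(x-i)\ge G(x)$. This gives the first half of (ii). If $j>k$, then $G(x-1)-G(x)\le-\omega_jf(x-j)\le M_-(x-k-1)$. If $j\le k$, then $G(x)\ge\omega_{j+1}W(x-1-j)\ge G(x-1)$. This gives the second half.

\medskip
\noindent\textit{Condition (iii).} Take $D(x)=\delta\min\{W(x),W(x-1)\}$. Since $\dot W\ge A_\pm W$, we also have $\dot D\ge A_\pm D$. So it suffices to show that
$$\pm[G(x)-G(x-1)]\ge\Psi_\pm(x-m_\pm)-CM_\mp(x-k).$$
For the upper sign, if $j<k$ then (\ref{omega}) gives
$$G(x)-G(x-1)\ge\delta G(x-1)\ge\delta W(x-k-1)\ge D(x-k).$$
If $j\ge k$, use instead
$$G(x)\ge W(x-k),\qquad G(x-1)\le W(x-k-1)+(j-k)\omega_jM_-(x-k).$$
For the lower sign, if $i>k+1$ then (\ref{omega}) gives
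$$G(x-1)-G(x)\ge\delta G(x)\ge\delta W(x-k-1)\ge D(x-k-1).$$
If $i\le k+1$, use instead
$$G(x-1)\ge W(x-k-2),\qquad G(x)\le W(x-k-1)+(k+1)M_+(x-k).$$

\medskip
\noindent\textit{Condition (v).} Use $\dot W\ge A_+W$ for a time $t'$ and $\dot W\ge A_-W$ for the remaining time $t''=t-t'$. Whenever $z=x-kn'-(k+1)n''\ge0$, this gives
\begin{equation}\label{Wlow}
W(x,t)\ge b_k^{-z}\Pr\{N_{t'}=n'\}\Pr\{N_{t''}=n''\}.
\end{equation}
For $kt\le x\le(k+1)t$, choose $t'$ with $kt'+(k+1)t''=x$, and take $n'=\lfloor t'\rfloor$ and $n''=\lfloor t''\rfloor$. We get $W(x,t)\ge c/(1+t)$.

Now let $x/t$ lie in a compact subinterval of $(k,k+1)$. There $M_\pm=O(e^{-ct})$ by (\ref{tail}). By (\ref{omega}), every $n\notin\{k,k+1\}$ satisfies
$$\omega_nW(x-n)\le(1+\delta)^{-1}W(x-k)+Ce^{-ct}<W(x-k)$$
for large $t$. So only $k$ and $k+1$ can be optimal, and
$$G(x)=W(x-k-1)+f_+(x-k),\qquad G(x-1)=W(x-k-1)+f_-(x-k-1).$$
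Subtracting gives (\ref{eq}).

In the same region, both $W(x)-W(x-1)$ and $\dot W=G-W$ are $O(e^{-ct})$. Hence $W=\Gamma_k+O(e^{-ct})$ for a constant $\Gamma_k$, which is positive because $W\ge c/(1+t)$. This proves (\ref{value}), for every $k\ge1$.

\medskip
\noindent\textit{Condition (iv).} Taking $t'=t$ or $t''=t$ in (\ref{Wlow}) shows that $W(x,t)\ge e^{-tI_\pm(r)-o(t)}$, for both signs, whenever $x/t\to r>0$. It therefore suffices to find rays on which $W(x)/W(x-1)$ stays away from $1$ on the appropriate side.

Choose $r_-$ with $(k+1)\lambda_{k+1}<\lambda_kr_-<(k+2)\lambda_{k+1}$. Then $r_->k+1$, and (\ref{value}) for $k+1$ shows that the ratio tends to $b_{k+1}/b_k<1$ as $x/t\to r_-$. For small $r_+>0$, Lemma~\ref{ratio} shows that its lower limit as $x/t\to r_+$ exceeds $b_1/b_k\ge1$.

\medskip
Theorem~\ref{front} now applies. For large $x$, near the rescaled time $\theta(x-k)$ only $k$ and $k+1$ can be optimal, and $k$ is optimal exactly when $f(x-k)\ge0$. Thus $T_k(x)=\theta(x-k)/\lambda_k$, and (\ref{main}) follows from (\ref{sig}). \qed

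\medskip
The monotonicity in the remaining lemma goes back to Samuel (1970).

\begin{lemma}\label{ratio}
For $x\ge1$ let $\pi(x,t)=\log[P(x,t)/P(x-1,t)]$. Then $\pi(x,\cdot)$ is strictly increasing, $K(x,t)\ge1$, and [A] holds. For each finite $p\in(\log b_1,\log b_0)$ there is $c>0$ with
$$\pi(x,t)\ge p\Pr\{N_{ct}\ge x\}.$$
\end{lemma}

\noindent\textit{Proof.} Let $\Pi(x)=\log[\dot Q(x)/\dot Q(x-1)]$. By (\ref{dp}),
\begin{equation}\label{ode}
\dot\pi(x)=h(x)\big[e^{-\pi(x)}-e^{-\Pi(x)}\big],\qquad h(x)=\dot Q(x)/Q(x-1)\ge a(1).
\end{equation}
Let $i$ and $j$ be optimal at $x$ and $x-1$. If $i\ge j+2$, comparison with the salvos $j+1$ and $i-1$ would give $b_{i-1}\ge b_j$, contrary to (\ref{lc}). So $i\le j+1$.

We argue by induction on $x$. As long as $\pi(x)<\log b_0$ we have $i\ge1$, and so $\Pi(x)\le\log b_{i-1}\le\log b_0$. During this time $\Pi(x)$ is nondecreasing. Indeed, it equals $\log b_0$ if $x=1$, and otherwise $\dot\Pi(x)=\sum_{z=x-j}^{x-i}\dot\pi(z)\ge0$. Since $\pi(x,0)=0<\Pi(x,0)$, equation (\ref{ode}) shows that $\pi(x)<\Pi(x)\le\log b_0$ for all time. Thus $\dot\pi(x)>0$ and $K\ge1$. The ratio of the value of a smaller salvo to that of a larger one therefore increases with $t$, which is [A].

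Let $\zeta(x,t)=p\Pr\{N_{ct}\ge x\}$ with $c=a(1)e^{-p}$, and suppose that $\pi\ge\zeta$ at the sites $1,\dots,x-1$. Then $\Pi(x)\ge\zeta(x-1)$. This is clear for $x=1$, and for $x\ge2$ it follows from $\Pi(x)\ge\pi(x-j)$ and $1\le j\le x-1$. Wherever $\pi(x)\le\zeta(x)$, equation (\ref{ode}) now gives $\dot\pi(x)\ge c[\zeta(x-1)-\zeta(x)]=\dot\zeta(x)$. Hence $\pi(x)\ge\zeta(x)$. \qed

\section{TWO PROBLEMS WITH ADDITIVE REWARDS}\label{sec:add}

\subsection{The Invincible Fighter}

The Invincible Fighter of Bartroff and Samuel-Cahn (2011) meets the same stream of enemies but cannot be shot down. A salvo of $i$ missiles destroys an enemy with probability $a(i)$, where $a$ is strictly increasing and strictly concave with $a(0)=0$. The aim is to maximize the expected number destroyed. Define $K$ and $T_k$ as before.

\begin{theorem}\label{fighter}
For the Invincible Fighter and each fixed $k\ge1$, there is a $k(k+1)$-periodic function $c_k$ such that
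$$T_k(x)=\frac{(k+1)^k}{e\,k^{k+1}}\,x+c_k(x)+o(1)\qquad\text{as }x\to\infty .$$
\end{theorem}

Thus the slopes of the switching lines do not depend on the kill probabilities.

\medskip
\noindent\textit{Proof.} The optimal value $U$ satisfies $\dot U(x)+U(x)=\max_{0\le i\le x}[a(i)+U(x-i)]$ and $U(x,0)=0$. Let $\xi_i=a(i+1)-a(i)$. Let $\pi(x)=U(x)-U(x-1)$ for $x\ge1$, and $\pi(x)=\xi_0$ for $x\le0$. Bartroff and Samuel-Cahn (2011, Section 4) show that $U$ is concave in $x$, and that for $x\ge1$ the function $\pi(x,\cdot)$ increases strictly from $0$ to $\xi_0$.

By concavity, for $x\ge1$ the quantity $\dot\pi(x)+\pi(x)$ is the $x$th largest of the numbers $\xi_0,\xi_1,\dots$ and $\pi(1),\pi(2),\dots$. Hence, for all $x$ and all $i\ge1$,
$$\min\{\xi_{i-1},\pi(x-i)\}\le\dot\pi(x)+\pi(x)\le\max\{\xi_i,\pi(x-i)\}.$$
Take $f=\pi-\xi_k$, $m_+=k$, $m_-=k+1$, $\alpha_\pm=1$, and the constant $D=\min\{\xi_{k-1}-\xi_k,\ \xi_k-\xi_{k+1}\}$. Condition (i) holds. The cases $i=k$ and $i=k+1$ of the display give (ii) and (iii). They also give (\ref{eq}) at $x$ when $|f|<D$ at $x-k$ and $x-k-1$.

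By (\ref{tail}), $\pi\to\xi_k$ uniformly for $x/t$ in compact subsets of $(k,k+1)$. This is true for $k=0$ as well, where $f\le0$ and only the bound on $M_-$ is needed. The limit for $k$ gives (v), and the limits for $k-1$ and $k+1$ give (iv). Since $T_k(x)=\theta(x-k)$ for $x>k$, the result follows from Theorem~\ref{front} and (\ref{sig}). \qed

\subsection{Yield management}

A seller has $x$ units and time $t$ in which to sell them. Customers of class $j=1,\dots,n$ arrive in independent Poisson processes of rates $\nu_j>0$. Each offers the price $r_j$ for one unit, where $r_1>\dots>r_n>0$. Offers must be accepted or rejected at once, and unsold units are worthless. Put $\Lambda_j=\nu_1+\dots+\nu_j$. For $j\ge2$, let $\theta_j(x)$ be the largest remaining time at which it is optimal, in expected revenue, to accept class $j$ with stock $x$.

\begin{theorem}\label{yield}
For each $2\le j\le n$ there is a constant $c_j$ such that
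$$\theta_j(x)=\frac{\log(\Lambda_j/\Lambda_{j-1})}{\nu_j}\,x+c_j+o(1)\qquad\text{as }x\to\infty .$$
In particular, the step widths $\theta_j(x+1)-\theta_j(x)$ converge to $\nu_j^{-1}\log(\Lambda_j/\Lambda_{j-1})$.
\end{theorem}

The case $n=2$ of the last statement is Hodge's conjecture. The slope of the optimal threshold is the logarithmic mean of $\Lambda_{j-1}$ and $\Lambda_j$, whatever the prices.

\medskip
\noindent\textit{Proof.} Let $U$ be the optimal revenue. Let $\pi(x)=U(x)-U(x-1)$ for $x\ge1$, and $\pi(x)=r_1$ for $x\le0$. The dynamic programming equation is $\dot U(x)=\sum_i\nu_i\max\{r_i-\pi(x),0\}$, so
\begin{equation}\label{ym}
\dot\pi(x)=\int_{\pi(x)}^{\pi(x-1)}\Lambda(p)\,dp,\qquad\Lambda(p)=\sum_{i:\,r_i>p}\nu_i .
\end{equation}
Induction on $x$ shows that $0<\pi(x)<\pi(x-1)$ and $\dot\pi(x)>0$ for $x\ge1$ and $t>0$.

Put $r_{n+1}=0$, $\Lambda_0=0$ and $\Lambda_{n+1}=\infty$. Take $f=\pi-r_j$, $m_\pm=1$, $\alpha_+=\Lambda_{j-1}$, $\alpha_-=\Lambda_j$, and $D=\min\{r_{j-1}-r_j,\ r_j-r_{j+1}\}$. The nonincreasing function $\Lambda$ equals $\alpha_+$ on $(r_j,r_j+D)$ and $\alpha_-$ on $(r_j-D,r_j)$. Therefore (\ref{ym}) gives (ii), and it gives (iii) with no error term. It also gives (\ref{eq}) at $x$ when $|f|<D$ at $x$ and $x-1$.

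By (\ref{tail}), $\pi\to r_j$ uniformly for $x/t$ in compact subsets of $(\Lambda_{j-1},\Lambda_j)$. This is also true for $j=1$ and $j=n+1$, where $f$ has one sign and one half of (\ref{tail}) suffices. The limit for $j$ gives (v), and the limits for $j-1$ and $j+1$ give (iv). The limit for $j=1$, with the monotonicity of $\pi$, gives (i).

Finally $\theta_j=\theta$, $\ell=1$, and the solution of $I_+(\sigma)=I_-(\sigma)$ is $\sigma=\nu_j/\log(\Lambda_j/\Lambda_{j-1})$. Theorem~\ref{front} completes the proof. \qed

\section{DISCUSSION}\label{sec:disc}

For the bomber, [B] says that every $T_k(x)$ is nondecreasing in $x$. Theorem~\ref{bomber} has two consequences for this question, valid for all parameter values in (\ref{geo}).

First, violations at a given threshold are local. For each $k$ there is a constant $C_k$ such that, for all $x$ and $t$,
$$K(x,t)>k\quad\text{implies}\quad K(x',t)>k\quad\text{for every }x'\ge x+C_k .$$

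Second, the differences $T_k(x+1)-T_k(x)$ converge along each residue class modulo $k(k+1)$, and the limits have average $1/s_k>0$. If all these limits are positive, then [B] holds at the $k$th threshold for all but finitely many stocks. If one is negative, then [B] fails for all large stocks in an arithmetic progression.

We have not determined the signs of the individual limits, nor whether $c_k$ is in fact nonconstant. Periodicity enters because a bomber that keeps firing $k$ missiles stays in one residue class modulo $k$. The amplitudes $B_\pm$ in (\ref{far}) may therefore differ from class to class, and they depend on the final part of the mission, where no asymptotics are available. Estimating them is what remains of [B] at a fixed threshold for large stocks. Our estimates are also not uniform in $k$. Uniform ones would be needed to join the present description of $K$ to the small time description of Bartroff, Goldstein, and Samuel-Cahn (2010).

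\section*{REFERENCES}
{\small
\begin{description}
\item Arlotto, A. and Gurvich, I. (2019). Uniformly bounded regret in the multisecretary problem. \textit{Stochastic Systems} 9: 231--260.
\item Banerjee, D., Erera, A., and Toriello, A. (2024). On linear threshold policies for continuous-time dynamic yield management. arXiv:2403.11443.
\item Bartroff, J. (2011). A proof of the Bomber Problem's spend-it-all conjecture. \textit{Sequential Analysis} 30: 52--57.
\item Bartroff, J., Goldstein, L., Rinott, Y., and Samuel-Cahn, E. (2010). On optimal allocation of a continuous resource using an iterative approach and total positivity. \textit{Advances in Applied Probability} 42: 795--815.
\item Bartroff, J., Goldstein, L., and Samuel-Cahn, E. (2010). The spend-it-all region and small time results for the continuous Bomber Problem. \textit{Sequential Analysis} 29: 275--291.
\item Bartroff, J. and Samuel-Cahn, E. (2011). The Fighter Problem: optimal allocation of a discrete commodity. \textit{Advances in Applied Probability} 43: 121--130.
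\item Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. \textit{Boletim da Sociedade Brasileira de Matem\'atica} 22: 1--37.
\item Bramson, M. (1983). Convergence of solutions of the Kolmogorov equation to travelling waves. \textit{Memoirs of the American Mathematical Society} 44, no.~285.
\item Hamel, F., Nolen, J., Roquejoffre, J.-M., and Ryzhik, L. (2013). A short proof of the logarithmic Bramson correction in Fisher-KPP equations. \textit{Networks and Heterogeneous Media} 8: 275--289.
\item Kamihigashi, T. (2017). 41 counterexamples to property (B) of the discrete time bomber problem. \textit{Annals of Operations Research} 248: 579--588.
\item Klinger, A. and Brown, T. A. (1968). Allocating unreliable units to random demands. In \textit{Stochastic Optimization and Control}, H. F. Karreman, ed., 173--209. New York: Wiley.
\item Kozlov, M. V. (1976). On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment. \textit{Theory of Probability and Its Applications} 21: 791--804.
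\item Samuel, E. (1970). On some problems in operations research. \textit{Journal of Applied Probability} 7: 157--164.
\item Simons, G. and Yao, Y.-C. (1990). Some results on the bomber problem. \textit{Advances in Applied Probability} 22: 412--432.
\item Tak\'acs, L. (1967). \textit{Combinatorial Methods in the Theory of Stochastic Processes}. New York: Wiley.
\item Weber, R. (2013). ABCs of the bomber problem and its relatives. \textit{Annals of Operations Research} 208: 187--208.
\end{description}}

\end{document}
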